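# SHARP LIMITS OF ELLIPSOIDAL TRUST REGION SUBPROBLEMS FOR NONCONVEX QUADRATIC MINIMIZATION SUBJECT TO BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interior trust region methods avoid nonconvex quadratic programs with bounds by minimizing quadratics over ellipsoids. We ask how much of the optimal decrease of such a program can be recovered in this way. We consider randomized methods with unlimited computing power that learn about the $n$-by-$n$ Hessian only through adaptively chosen ellipsoidal subproblems, each solved globally to a positive tolerance of the method's choice. On a box centered at the current point, $O(\sqrt n\log^4n)$ subproblems recover the fraction $1/(5\log n)$. No method using $k$ subproblems, $\sqrt n\le k\le c_0n$, can guarantee more than $10/\log(n/k)$. For concave quadratics there is a sharp threshold: any fixed fraction below $2/\pi$ takes $O(\log^4n)$ subproblems, and any fixed fraction above it takes $\Omega(n)$. At a degenerate vertex, $\Omega(n)$ subproblems can be necessary to obtain any decrease. The lower bounds need no complexity hypothesis and do not depend on the tolerances. The upper bounds use diagonal scalings, and need a priori bounds on the data only to set the tolerances.

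**Key words.** trust region subproblem, bound constraints, nonconvex quadratic programming, oracle complexity, degeneracy

**AMS subject classifications.** 90C20, 90C26, 90C60, 65K05

## 1. Introduction.

This paper concerns the quadratic program

$$\min_{s\in\mathbb R^n}\Big\{\psi(s)\stackrel{\rm def}=g^Ts+\tfrac12s^THs\ :\ l\le s\le u\Big\},\tag{1.1}$$

where $H$ is symmetric, possibly indefinite, and $l\le0\le u$. Let $\psi^*\le0$ be its optimal value. A feasible $s$ *recovers the fraction* $\beta$ if $\psi(s)\le\beta\psi^*$. We call the problem *centered* if its feasible set is $[-1,1]^n$.

Problem (1.1) defines the step of a trust region method that treats bounds explicitly and measures steps in the $\infty$-norm, e.g., [13]. It is NP-hard. Coleman and Li [11] observed that the theory of such methods usually asks for a global solution that practical solvers do not deliver. They replaced (1.1) by a subproblem of the form

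$$\min_{s\in\mathbb R^n}\Big\{b^Ts+\tfrac12s^T(H+C)s\ :\ s^TEs\le\Delta^2\Big\},\tag{1.2}$$

in which diagonal matrices $C$ and $E$ account for the bounds. Problem (1.2) can be solved globally even when it is nonconvex [17]. It is shown in [11] that this suffices for second-order convergence under a nondegeneracy assumption.

How much is lost in the replacement? For a centered problem, one minimization over the inscribed ball recovers the fraction $1/n$; cf. [23]. A method may, however, solve many subproblems, adapt each to the earlier answers, and process the answers in any way. We obtain the following results for methods that see $H$ only through (1.2), solved to any positive tolerance.

1. For centered problems, $O(\sqrt n\log^4n)$ subproblems recover a fraction of order $1/\log n$. Even $n^{0.99}$ subproblems cannot improve this order (Theorems 3.3 and 4.6).
2. For centered concave problems, $O(\log^4n)$ subproblems recover any fixed fraction below $2/\pi$. Any fixed fraction above $2/\pi$ requires $\Omega(n)$ (Theorems 3.4 and 4.6).
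3. If the origin is a degenerate vertex, then $\Omega(n)$ subproblems may be needed to find a feasible $s$ with $\psi(s)<0$, even when $\|H\|\le3$ and $\psi^*\le-c_0n$ (Theorem 4.7).

Since $n$ subproblems determine $H$ to any accuracy, the linear lower bounds have the largest possible order.

The fractions $2/\pi$ and $1/\log n$ are the guarantees of semidefinite relaxation, due to Nesterov [20] and to Nemirovski, Roos, and Terlaky [19]; see also [9]. The logarithmic loss is unavoidable for that relaxation [1]. Beating $2/\pi$ is NP-hard [7], a loss of $(\log n)^\gamma$ for some $\gamma>0$ is unavoidable under a related hypothesis [2], and deciding whether a degenerate vertex admits descent is NP-complete [18]. These hardness results restrict computation and are conditional. Ours restrict information and are unconditional.

Unconditional lower bounds are known for eigenvalue problems and linear systems accessed by matrix-vector products [6, 12, 21]. They do not apply here, because one subproblem (1.2) solves a definite system or an extreme eigenvalue problem outright. The bound for ball optimization oracles in [8] concerns convex nonquadratic functions and a fixed radius.

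Our hard instances hide a sign vector in a random subspace, a construction studied in [4, 15]. The indefinite objective is modeled on the integrality gap in [16]. The new difficulty is that the solution of (1.2) depends on all of $H$. We show that its likelihood involves the unseen part of $H$ only through a determinant and an inertia condition, and that a rank-one exchange has little effect on either. This excludes a range of intermediate correlations with the hidden vector. A continuity argument, in the spirit of the overlap gap method [14], then shows that no subproblem can jump over that range.

The model and an algorithm are described in §2. The algorithm is analyzed in §3, and the lower bounds are proved in §4.

As for notation, $\|\cdot\|$ is the 2-norm, $e$ is the vector of ones, $\Pi_{\mathcal V}$ is the orthogonal projector onto $\mathcal V$, and $\langle A,X\rangle={\rm tr}(AX)$. A subscript $+$ denotes the positive part of a number or a symmetric matrix, and $Z$ is a standard normal variable. Logarithms are natural. "With high probability" means with probability tending to one as $n\to\infty$, uniformly over the methods and data concerned. We use standard Gaussian concentration inequalities, for which see [22].

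## 2. Ellipsoidal methods for bound-constrained problems.

### 2.1. The model.

DEFINITION 2.1. *A* call *consists of a vector $b$, a symmetric matrix $C$, a positive definite matrix $E$, a radius $\Delta$, and a tolerance $\delta\in(0,\Delta)$. A* solver *selects $\tilde b$ and $\tilde\Delta$ with $\|\tilde b-b\|\le\delta$ and $|\tilde\Delta-\Delta|\le\delta$. It returns a global solution $s$ of (1.2) for these data, its Lagrange multiplier $\lambda$, and the exact product $Hs$.*

DEFINITION 2.2. *An* ellipsoidal method *is given $g$, $l$, and $u$, makes a sequence of calls, and outputs a feasible point. Each call and the output are Borel functions of the earlier answers and of a random seed.*

The method is charged only for calls. Its matrices need not be diagonal or well conditioned, and its tolerances may be arbitrarily small.

Given a bound on $\|H\|$, one call provides a product $Ha$ to any accuracy: take $C=\Lambda I$ and $b=-\Lambda a$, with $\Lambda$ and $\Delta$ large. Similarly, one call with a large radius solves a linear system whose matrix $H+C$ has a known positive definite lower bound.

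For the upper bounds we make one assumption.

(AS.1) The problem is centered, and a number $\chi$ with $\|H\|\le\chi$ and $|\psi^*|\ge1/\chi$ is known.

The number $\chi$ serves only to choose tolerances small enough for the estimates below, whatever the solver. It does not affect the number of calls. The centered instances in §4 satisfy (AS.1) with $\chi=3$, with high probability.

### 2.2. A reweighted trust region method.

Let $N=n+1$ and

$$A\stackrel{\rm def}=-\frac12\begin{pmatrix}H&g\\ g^T&0\end{pmatrix}.$$

If $x=(s,t)$ with $|t|\le1$, then $\max\{-\psi(s),-\psi(-s)\}\ge x^TAx$. It therefore suffices to maximize $x^TAx$ over $[-1,1]^N$, where the maximum is $|\psi^*|$.

For weights $d\in\mathbb R^N$, $d>0$, define

$$D={\rm diag}(d),\qquad\tau=e^Td,\qquad M=D^{-1/2}AD^{-1/2},\qquad\mu=\lambda_{\max}(M).$$

The ellipsoid $x^TDx\le\tau$ contains the cube. Hence

$$\tau\mu\ge|\psi^*|.\tag{2.1}$$

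Fix $\epsilon\in(0,1/100]$, and let $q=\lceil60\epsilon^{-1}\log N\rceil$ and $p=2q$. The matrix

$$Y\stackrel{\rm def}=M_+^p/\Phi,\qquad\Phi\stackrel{\rm def}={\rm tr}\,M_+^p,$$

averages the nearly optimal directions for this ellipsoid. The algorithm in Figure 2.1 raises the weights of the coordinates in which those directions leave the cube. Sampling a matrix function in this way follows [3], and the treatment of large violations follows the width reduction idea of [10].

> **Algorithm 1.** Let $\eta=\epsilon/p$ and $d=e$.
>
> For $j=1,\dots,T$
>
> 1. Compute a matrix $F$ as in Lemma 3.1. Set $y_i=(FF^T)_{ii}$.
> 2. Set $X_j=\tau D^{-1/2}FF^TD^{-1/2}$.
> 3. Set $B_j=\{i:y_i>(1+8\epsilon)d_i/\tau\}$, $\ \beta_j=\sum_{i\in B_j}y_i$, and $\zeta=\sum_{i\in B_j}d_i$.
> 4. Multiply $d_i$ by $1+\eta$ for $i\in B_j$. Then add $\epsilon\eta\zeta/N$ to every $d_i$.

FIG. 2.1. *Reweighted trust region method.*

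## 3. Approximation properties.

The main results of this section are Theorems 3.3 and 3.4. Throughout, (AS.1) holds, $n$ is large, and implied constants may depend on $\epsilon$.

LEMMA 3.1. *With $O(\log^2n)$ calls, all with diagonal $E$ and diagonal $C\succeq0$, one can compute a matrix $F$ with $O(\log n)$ columns and $\|F\|_F=1$ such that, with probability at least $1-N^{-2}$,*

(a) *$Y_{ii}\ge(1-\epsilon)y_i$ whenever $y_i\ge N^{-2}$;*

(b) *$\langle M,FF^T\rangle\ge(1-\epsilon)\mu$.*

*Proof.* Take $b=g$, $C=0$, $E={\rm diag}(d_1,\dots,d_n)$, and $\Delta^2=d_N$. The negative of the optimal value of (1.2) is the maximum of $x^TAx$ over $\{(s,t):s^TEs\le d_N,\ |t|\le1\}$. This set lies between the ellipsoids $x^TDx\le d_N$ and $x^TDx\le2d_N$, so the maximum lies in $[\mu d_N,2\mu d_N]$. One call thus gives a number $\hat\mu\in[\mu,2.5\mu]$.

Let $\hat M=M/\hat\mu$. Its largest eigenvalue $\nu$ lies in $[0.4,1]$. Applying $(2I-\hat M)^{-1}$ amounts to solving a system with matrix $2\hat\mu D-A\succeq\hat\mu D$. The leading block is $\frac12(H+4\hat\mu E)$, so block elimination requires two calls.

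Let $m=1000q$ and

$$h(\xi)=\sum_{i\ge0.55m}\binom mi\xi^i(1-\xi)^{m-i},\qquad f(t)=t^qh(\xi),\qquad\xi=\frac1{2-t}.$$

Since $t=(2\xi-1)/\xi$ and $\xi^q$ divides $h$, the function $f$ is a polynomial of degree at most $m$ in $\xi$. We claim that

$$|f(t)-t_+^q|\le3^{-q},\qquad|tf(t)-t_+^{q+1}|\le3^{-q}\qquad(t\le1).\tag{3.1}$$

This is clear for $0\le t\le1/3$. For $t\ge1/3$ we have $\xi\ge0.6$, and Hoeffding's inequality gives $1-h(\xi)\le e^{-5q}$. For $t<0$ we have $\xi<1/2$ and $|t|\le1/\xi$. Each term of $\xi^{-q-1}h(\xi)$ increases on $(0,1/2]$, so $\xi^{-q-1}h(\xi)\le2^{q+1}e^{-5q}\le3^{-q}$. This proves (3.1).

Now $3^{-q}\le N^{-10}\nu^q$. Hence $\hat Y=f(\hat M)^2/{\rm tr}f(\hat M)^2$ satisfies $\|\hat Y-Y\|=O(N^{-9})$ and $\langle\hat M,\hat Y-Y\rangle=O(N^{-9})$, and the negative eigenvalues contribute $O(N^{-9})$ to $\langle\hat M,\hat Y\rangle$. By the power mean inequality,

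$$\langle M,Y\rangle\ge(\Phi/N)^{1/p}\ge N^{-1/p}\mu\ge(1-\epsilon/100)\mu.$$

Let the columns of $F$ be the vectors $f(\hat M)z$ for $O(\log n)$ independent standard Gaussian vectors $z$, scaled so that $\|F\|_F=1$. For any fixed $Q\succeq0$, the sample mean of $z^TQz$ is within a factor $1\pm\epsilon/10$ of ${\rm tr}\,Q$, except with probability $N^{-4}$. Apply this to $f(\hat M)^2$, to each $f(\hat M)e_ie_i^Tf(\hat M)$, and to the positive and negative parts of $\hat Mf(\hat M)^2$. Both conclusions follow. □

LEMMA 3.2. *Let $\Sigma=\epsilon^{-2}(p+1)\log N$. If (a) and (b) hold in every iteration of Algorithm 1, then*

(i) *$\sum_j\beta_j\le\Sigma$, and each index belongs to at most $4\Sigma$ of the sets $B_j$;*

(ii) *$\langle A,X_j\rangle\ge(1-\epsilon)|\psi^*|$;*

(iii) *$(X_j)_{ii}\le1+8\epsilon$ for $i\notin B_j$, and $(X_j)_{ii}\le2N\beta_j/\epsilon$ for $i\in B_j$.*

*Proof.* Part (ii) follows from (b) and (2.1). Step 4 increases $\tau$ by $(1+\epsilon)\eta\zeta$ and every $d_i$ by at least $\epsilon\eta\zeta/N$. Thus $d_i\ge\epsilon\tau/(2N)$ always holds. Since $(X_j)_{ii}=\tau y_i/d_i$, this gives (iii). It also shows that (a) applies to every $i\in B_j$.

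Let primes denote updated quantities, and let $R=(D/D')^{1/2}$. Then $M'=RMR\preceq RM_+R$. The Lieb–Thirring inequality [5] states that ${\rm tr}(RQR)^p\le{\rm tr}(Q^pR^{2p})$ for $Q,R\succeq0$. Using it with $(1+\eta)^p\ge1+\epsilon$, we obtain

$$\frac{\Phi'}\Phi\le\sum_iY_{ii}\Big(\frac{d_i}{d_i'}\Big)^p\le1-\frac{\epsilon(1-\epsilon)}{1+\epsilon}\beta_j\le1-\epsilon(1-2\epsilon)\beta_j.$$

On the other hand,

$$p\log\frac{\tau'}\tau\le\frac{\epsilon(1+\epsilon)}{1+8\epsilon}\beta_j\le\epsilon(1-3\epsilon)\beta_j.\tag{3.2}$$

Hence $\log(\tau^p\Phi)$ decreases by at least $\epsilon^2\beta_j$. By (2.1), $\tau^p\Phi\ge|\psi^*|^p$. Initially $\mu\le|\psi^*|$, so $\tau^p\Phi\le N^{p+1}|\psi^*|^p$. Therefore $\sum_j\beta_j\le\Sigma$.

Finally, (3.2) gives $\tau\le Ne^{\eta\Sigma}$. A weight can thus be multiplied by $1+\eta$ at most $2(\eta^{-1}\log N+\Sigma)\le4\Sigma$ times. □

THEOREM 3.3. *Assume (AS.1). There is an ellipsoidal method that makes $O(\sqrt n\log^4n)$ calls and, with high probability, recovers the fraction $1/(5\log n)$.*

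*Proof.* Run Algorithm 1 with $\epsilon=1/100$ and $T=\lceil6\Sigma\sqrt N/\epsilon\rceil$. At least $T/2$ iterations have $\beta_j\le2\Sigma/T$. Let $X$ be the average of their matrices $X_j$. By Lemma 3.2, $\langle A,X\rangle\ge(1-\epsilon)|\psi^*|$ and

$$X_{ii}\le1+8\epsilon+\frac2T\cdot4\Sigma\cdot\frac{4N\Sigma}{\epsilon T}\le1+9\epsilon.$$

We round as in [19]. We have $X=VV^T$, where $V$ has $O(T\log n)$ columns. Compute $V^TAV$ with one call per column, and rotate the columns so that this matrix is diagonal. Every sign vector $\xi$ then satisfies $(V\xi)^TA(V\xi)=\langle A,X\rangle$, up to an arbitrarily small error. For a random $\xi$, Hoeffding's inequality gives $\|V\xi\|_\infty^2\le4(1+9\epsilon)\log N$ with probability at least $1-2/N$. Scaling $V\xi$ into the cube proves the result. □

THEOREM 3.4. *Assume (AS.1) and $H\preceq0$, and fix $\beta<2/\pi$. There is an ellipsoidal method that makes $O(\log^4n)$ calls and, with high probability, recovers the fraction $\beta$.*

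*Proof.* The values of $x^TAx$ at $(s,t)$ and $(s,-t)$ have a nonnegative sum. Hence $\|M\|=\mu$.

Run Algorithm 1 with $T=\lceil\Sigma/\epsilon^2\rceil$. Some iteration has $\beta_j\le\epsilon^2$. Setting the rows of its $F$ indexed by $B_j$ to zero changes $\langle M,FF^T\rangle$ by at most $2\epsilon\mu$. Forming $X_j$ from the modified $F$ and dividing by $1+8\epsilon$, we obtain

$$X=\begin{pmatrix}X'&a\\ a^T&X_{NN}\end{pmatrix}\succeq0,\qquad X_{ii}\le1,\qquad\langle A,X\rangle\ge(1-11\epsilon)|\psi^*|.$$

We may assume $g^Ta\le0$, changing the sign of $a$ if necessary.

We adapt the rounding of [20] to the linear term. Let $c=\sqrt{2/\pi}$. The set of pairs $(\mathbb E\phi(Z),\mathbb EZ\phi(Z))$ with $|\phi|\le1$ is compact and convex, and its support function is $\mathbb E|t_1+t_2Z|$. The function $r\mapsto\mathbb E|\sqrt r+t_2Z|$ is concave, because its derivative $\Pr(|t_2Z|\le\sqrt r)/(2\sqrt r)$ is nonincreasing. With $Z'$ an independent copy of $Z$, Jensen's inequality gives

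$$\mathbb E|t_1+t_2Z|\ge\mathbb E|t_1Z'+t_2Z|=c\sqrt{t_1^2+t_2^2}.$$

The set therefore contains the disk of radius $c$.

Let $\sigma_i^2=X_{ii}-a_i^2$, and choose $\phi_i$ corresponding to the pair $c(a_i,\sigma_i)$. Let $Z_1,\dots,Z_n$ be jointly Gaussian standard variables such that $(\sigma_iZ_i)_i$ has covariance $X'-aa^T\succeq0$. Put $s_i=\phi_i(Z_i)$. Then $s_i-c(a_i+\sigma_iZ_i)$ has mean zero and is uncorrelated with every $Z_j$. Thus $\mathbb Es=ca$ and $\mathbb Ess^T\succeq c^2X'$, and so

$$\mathbb E\,\psi(s)/\psi^*\ge c^2(1-11\epsilon).$$

Since $\psi(s)/\psi^*\le1$, a sample recovers the fraction $c^2(1-11\epsilon)-\epsilon$ with probability at least $\epsilon$. Take $\epsilon$ small and keep the best of $O(\log n)$ samples. □

## 4. Lower bounds.

The central result is Theorem 4.4, from which Theorems 4.6 and 4.7 follow. Throughout this section the solver is the *uniform solver*. It draws $(\tilde b,\tilde\Delta)$ uniformly from the set allowed by Definition 2.1, afresh for each call.

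Let $n^{-1/10}\le\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is a sufficiently small absolute constant. Set

$$m=\lceil\varepsilon^2n\rceil,\qquad\alpha=\varepsilon^2/100.$$

Let $x$ be uniform on $\{-1,1\}^n$. Let $z\in\mathbb R^n$ and $G\in\mathbb R^{n\times(m-1)}$ be standard Gaussian, with all three independent. Define

$$y=\sqrt{1-\varepsilon^2}\,x+\varepsilon z,\qquad v=y/\|y\|,\qquad W={\rm span}(v,G),\qquad P=\Pi_W.$$

The Hessian has the form

$$H=H_0-\kappa P,\tag{4.1}$$

where $H_0$ and $\kappa>0$ are fixed and known. The event

$$\mathcal G=\{(1-\alpha)n\le\|y\|^2\le4n\}$$

has high probability by Chebyshev's inequality.

We write $\mathbb E_0$ for expectation in the *reference model*, in which $v$ is instead uniform on the unit sphere. In that model $W$ is a uniformly distributed subspace and, given $W$, $v$ is a uniform unit vector in $W$.

By fixing its seed we may assume that the method is deterministic. We extend it arbitrarily to answers that cannot occur. It makes $k\le2\varepsilon^5n$ calls. The *record* of the first $j$ calls is $\omega=(s_t,\lambda_t)_{t\le j}$, and we put

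$$S=[s_1,\dots,s_j],\qquad K_t=H+C_t+\lambda_tE_t.$$

We integrate over records using Lebesgue measure for each $s_t$, and Lebesgue measure on $(0,\infty)$ plus a unit atom at zero for each $\lambda_t$.

For a fixed matrix $S$ with $j$ columns, a *determinantal weight* is a function of $P$ of the form

$$Q(P)=\rho\prod_{t=1}^j\left|\det\begin{pmatrix}K_t&a_t\\ c_t^T&\gamma_t\end{pmatrix}\right|,\tag{4.2}$$

where $\rho\ge0$, $a_t$, $c_t$, $\gamma_t$, and the symmetric matrices $K_t-H$ depend on $P$ only through $PS$. We let $I_0$ be the indicator that no $K_t$ has a negative eigenvalue. We let $I_1$ be the indicator that each $K_t$ has at most one.

LEMMA 4.1. *There are determinantal weights $Q_\omega$ such that, for every $P$, the record of the first $j$ calls has density $Q_\omega I_0$, and*

$$\int Q_\omega I_1\,d\omega\le5^j.$$

*Proof.* Fix $P$ and the earlier answers, and consider one call. Let $\varrho$ be the density of $(\tilde b,\tilde\Delta^2/2)$, and let $K=H+C+\lambda E$. Call $(s,\lambda)$ *stationary* if

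$$Ks=-\tilde b,\qquad\lambda\ge0,\qquad s^TEs\le\tilde\Delta^2,\qquad\lambda(s^TEs-\tilde\Delta^2)=0.$$

The global solutions are given by the stationary pairs with $K\succeq0$ [17]. The matrix $K$ is singular for finitely many $\lambda$, and almost surely $\tilde b$ lies in none of the corresponding ranges. So, almost surely, every stationary pair has $K$ nonsingular, and exactly one has $K\succ0$.

For $\lambda>0$, apply the area formula to the map $(s,\lambda)\mapsto(-Ks,\frac12s^TEs)$. For $\lambda=0$, apply it to $s\mapsto-Ks$. It shows that the expected number of stationary pairs in a Borel set is the integral over that set of

$$\varrho(-Ks,\tfrac12s^TEs)\left|\det\begin{pmatrix}K&Es\\ s^TE&0\end{pmatrix}\right|\quad(\lambda>0),\qquad|\det K|\int_{s^TEs/2}^\infty\varrho(-Ks,r)\,dr\quad(\lambda=0).$$

The call, and the vector $Ks$, depend on $P$ only through its products with $s$ and with the earlier answers. The product of these expressions over the calls is therefore a determinantal weight $Q_\omega$, and $Q_\omega I_0$ is the density of the record.

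Let $\mu_1\le\mu_2\le\cdots$ be the eigenvalues of the pencil $(H+C,E)$. If $K$ is nonsingular with at most one negative eigenvalue, then $\lambda$ lies in $(-\mu_2,-\mu_1)$ or in $(-\mu_1,\infty)$. For $s=-K^{-1}\tilde b$, the function $s^TEs$ is a nonzero nonnegative combination of the functions $(\mu_i+\lambda)^{-2}$. It is strictly convex on each interval. Counting $\lambda=0$, there are at most five such stationary pairs. Integrating from the last call to the first gives the bound. □

Next we compare the law of $v$ with the uniform law. The measure $\Pr(v\in\cdot\,,\mathcal G)$ has a continuous density $L$ with respect to uniform probability on the sphere, as is seen in polar coordinates.

LEMMA 4.2. *Let $\mathcal V$ be a subspace of dimension $\ell\le n/2$, and let $a\in\mathcal V$ satisfy $\|a\|^2\le2\alpha$. The mean of $L$ over $\{v:\|v\|=1,\ \Pi_{\mathcal V}v=a\}$ is at most $(4/\varepsilon)^\ell e^{3\alpha^2n}$.*

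*Proof.* Use the coordinate $\xi=\Pi_{\mathcal V}v/\|\Pi_{\mathcal V^\perp}v\|$, and put $\theta=\|a\|^2=\|\xi\|^2/(1+\|\xi\|^2)$. The mean in question is the ratio of the densities of $\xi$ under the two measures. By continuity it suffices to bound this ratio almost everywhere.

Under the uniform law the density is

$$\frac{\Gamma(n/2)}{\pi^{\ell/2}\Gamma((n-\ell)/2)}(1-\theta)^{n/2}\ge\Big(\frac n{8\pi}\Big)^{\ell/2}e^{-n(\theta+\theta^2)/2}.\tag{4.3}$$

For the other measure, condition on $x$ and $\Pi_{\mathcal V^\perp}z$, which determine $R=\|\Pi_{\mathcal V^\perp}y\|$. With $\bar x=\sqrt{1-\varepsilon^2}\,\Pi_{\mathcal V}x$, the density is

$$\mathbb E\left[\mathbf 1\big\{(1-\alpha)n\le R^2(1+\|\xi\|^2)\le4n\big\}\,\frac{R^\ell}{(2\pi\varepsilon^2)^{\ell/2}}\exp\Big(-\frac{\|R\xi-\bar x\|^2}{2\varepsilon^2}\Big)\right].$$

Let $w=R_0\xi$, where $R_0^2=(1-\alpha)n/(1+\|\xi\|^2)$. Where the indicator is nonzero, $R_0\le R\le2\sqrt n$ and

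$$-\frac{\|R\xi-\bar x\|^2}{2\varepsilon^2}\le-w^T(R\xi-\bar x)+\frac{\varepsilon^2}2\|w\|^2\le w^T\bar x-\Big(1-\frac{\varepsilon^2}2\Big)\|w\|^2.$$

Since $\cosh t\le e^{t^2/2}$, we have $\mathbb Ee^{w^T\bar x}\le e^{(1-\varepsilon^2)\|w\|^2/2}$. Also $\|w\|^2=(1-\alpha)n\theta$. The density is thus at most

$$\Big(\frac{2n}{\pi\varepsilon^2}\Big)^{\ell/2}e^{-(1-\alpha)n\theta/2}.$$

Divide by (4.3) and use $(\theta^2+\alpha\theta)/2\le3\alpha^2$. □

For a matrix $S$, define the *overlap*

$$\theta(S)\stackrel{\rm def}=\|\Pi_Uv\|^2,\qquad U={\rm span}(PS).$$

The subspace $\mathcal V={\rm span}(S,PS)$ is invariant under $P$, and $\mathcal V\cap W=U$. Hence $\Pi_{\mathcal V}v=\Pi_Uv$. Let $\mathcal E(S)$ be the event that $\mathcal G$ holds and $\alpha\le\theta(S)\le2\alpha$.

LEMMA 4.3. *Let $S$ be fixed with at most $k$ columns, and let $Q$ be a determinantal weight. Then*

$$\mathbb E\big[QI_0\mathbf 1_{\mathcal E(S)}\big]\le\Theta\,\mathbb E_0[QI_1],\qquad\Theta\stackrel{\rm def}=\binom{n+2k}{2k}\Big(\frac{32}{\varepsilon^2}\Big)^ke^{-22\alpha^2n}.$$

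*Proof.* The law of $W$ given $v$ is the same in both models. So the left side equals $\mathbb E_0[QI_0\,J\,L(v)]$, where $J$ is the indicator of $\alpha\le\theta(S)\le2\alpha$.

In the reference model, condition on $\mathcal D=(PS,\Pi_{\mathcal V}v)$. This fixes $\mathcal V$, $U$, $J$, and all the coefficients in (4.2). The conditional law is invariant under the orthogonal maps that fix $\mathcal V$ pointwise. We can therefore generate it as follows.

Let $v'$, the direction of $\Pi_{\mathcal V^\perp}v$, be a uniform unit vector in $\mathcal V^\perp$. Let $W'$ be an independent uniform subspace of $\mathcal V^\perp$ of dimension $m-\dim U-1$. Put $W=U+W'+{\rm span}(v')$. Then

$$P=\Pi_U+\Pi_{W'}+ww^T,$$

where, given $(\mathcal D,W')$, the vector $w$ is uniform on the unit sphere of $(\mathcal V+W')^\perp$.

Fix $(\mathcal D,W')$. Each determinant in (4.2) is an affine function of $ww^T$, hence a quadratic form on this sphere. Thus $Q=|f(w)|$ for a homogeneous polynomial $f$ of even degree at most $2k$. The polynomials of that degree form a rotation-invariant space of dimension at most $\mathcal N=\binom{n+2k}{2k}$. Its reproducing kernel is constant on the diagonal, so

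$$\|f\|_\infty^2\le\mathcal N\|f\|_{L^2}^2\le\mathcal N\|f\|_\infty\|f\|_{L^1}.$$

Moreover, replacing $w$ by another unit vector changes each $K_t$ by a matrix with at most one negative eigenvalue. So if $I_0=1$ for one $w$, then $I_1=1$ for all $w$. Together these facts give the pointwise bound

$$QI_0\le\mathcal N\,\mathbb E_0[QI_1\mid\mathcal D,W'].$$

The right side does not involve $v'$. We may thus average $L(v)$ over $v'$. By Lemma 4.2 with $\ell\le2k$,

$$\mathbb E_0[QI_0JL(v)]\le\mathcal N(4/\varepsilon)^{2k}e^{3\alpha^2n}\,\mathbb E_0[QI_1J].$$

Finally, condition on $P$ alone. This fixes $Q$, $I_1$, and $U$, and leaves $v$ uniform in $W$. The product of $\theta(S)$ with an independent $\chi^2_m$ variable is a $\chi^2$ variable with $\dim U\le k$ degrees of freedom. Jensen's inequality gives $\mathbb E_0[e^{m\theta(S)/4}\mid P]\le2^k$. Hence

$$\mathbb E_0[J\mid P]\le2^ke^{-\alpha m/4}\le2^ke^{-25\alpha^2n}.\qquad\square$$

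THEOREM 4.4. *Let $n^{-1/10}\le\varepsilon\le\varepsilon_0$, and let $H$ be given by (4.1). If an ellipsoidal method makes at most $\varepsilon^5n$ calls to the uniform solver, then with high probability its output $s$ satisfies $|v^Ts|\le\varepsilon\|s\|$.*

*Proof.* We may assume $s\ne0$. Append one call whose answer is within $\varepsilon\|s\|/2$ of $s$, as in §2.1. There are now $k\le2\varepsilon^5n$ calls. Let $\theta_t$ be the overlap of the first $t$ answers, with $\theta_0=0$. It suffices to prove that $\theta_k<\alpha$ with high probability, for then $|v^Ts_k|\le\varepsilon\|s_k\|/10$.

The logarithm of $5^k\binom{n+2k}{2k}(32/\varepsilon^2)^k$ is $O(\varepsilon^5\log(1/\varepsilon))\,n$. For small $\varepsilon_0$ this is at most $\alpha^2n$, so

$$5^k\Theta\le e^{-21\alpha^2n},\qquad\text{where}\quad\alpha^2n\ge10^{-4}n^{3/5}.\tag{4.4}$$

Integrating Lemma 4.3 over records and using Lemma 4.1, we obtain

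$$\Pr(\mathcal G,\ \alpha\le\theta_t\le2\alpha)\le5^k\Theta.\tag{4.5}$$

It remains to bound the probability of the event

$$\mathcal J_t=\mathcal G\cap\{\theta_{t-1}<\alpha,\ \theta_t>2\alpha\}.$$

Let $C$, $E$, and $\tilde b$ belong to call $t$, and let $U={\rm span}(Ps_1,\dots,Ps_{t-1})$. Choose $\Lambda$, depending only on the call, so that $H+C+\Lambda E\succ0$ for every projector $P$. Consider the $n+1$ curves

$$\begin{aligned}(H+C+\sigma E)\,s(\sigma)&=-\tilde b,\\ (H+C+\Lambda E)\,s(\sigma)&=-\tilde b-\sigma e_j,\qquad j=1,\dots,n.\end{aligned}$$

Each has the form $K(\sigma)s(\sigma)=-\tilde b-\sigma c$, with $K(\sigma)=H+C'+\sigma E'$. Define

$$r(\sigma)=\frac{(P-\Pi_U)s(\sigma)}{\|(P-\Pi_U)s(\sigma)\|}.$$

Almost surely the denominator is nonzero wherever $K(\sigma)$ is nonsingular. Indeed, the exceptional vectors $\tilde b$ lie in a smooth one-parameter family of affine subspaces of codimension $m-\dim U\ge2$. The matrix $S(\sigma)=[s_1,\dots,s_{t-1},s(\sigma)]$ has overlap $\theta_{t-1}+(v^Tr(\sigma))^2$.

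Suppose $\mathcal J_t$ occurs. Follow the first curve from $\sigma=\lambda_t$, where $s(\sigma)=s_t$, to $\sigma=\Lambda$. The other $n$ curves are lines through the point reached. Since $(P-\Pi_U)v\ne0$, the affine function $v^T(P-\Pi_U)s(\sigma)$ is nonconstant on one of them. Follow that line until the function vanishes.

Along this path $K(\sigma)\succ0$, and the overlap moves continuously from above $2\alpha$ to below $\alpha$. Its derivative is at most $2\sum_i|r_i'(\sigma)|$ in absolute value. Consequently,

$$\frac\alpha2\Pr(\mathcal J_t)\le\sum_{\rm curves}\ \sum_{i=1}^n\mathbb E\int|r_i'(\sigma)|\,\mathbf 1\{K(\sigma)\succ0\}\,\mathbf 1_{\mathcal E(S(\sigma))}\,d\sigma.\tag{4.6}$$

Fix one term of (4.6). Express the first $t-1$ answers by their density from Lemma 4.1. For fixed $\sigma$, write $K=K(\sigma)$ and change variables from $\tilde b$ to $\bar s=s(\sigma)$. This contributes $|\det K|$, times the density of $\tilde b$ at $-K\bar s-\sigma c$. Next,

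$$s'(\sigma)=-K^{-1}(E'\bar s+c),\qquad P=\kappa^{-1}(H_0+C'+\sigma E'-K),$$

and

$$r'(\sigma)=\frac{(I-rr^T)(P-\Pi_U)s'(\sigma)}{\|(P-\Pi_U)\bar s\|}.$$

It follows that $r_i'(\sigma)=a_0+a_1^TK^{-1}a_2$, where the scalar $a_0$ and the vectors $a_1,a_2$ depend on $P$ only through $Ps_1,\dots,Ps_{t-1},P\bar s$. Therefore

$$r_i'(\sigma)\det K=\det\begin{pmatrix}K&a_2\\ -a_1^T&a_0\end{pmatrix}.$$

So, for each fixed earlier record and each $(\bar s,\sigma)$, the integrand has the form $QI_0\mathbf 1_{\mathcal E}$ with $Q$ a determinantal weight.

Apply Lemma 4.3, and then reverse the change of variables. By Lemma 4.1, the term is at most $5^{t-1}\Theta$ times a uniform bound on $\int|r_i'(\sigma)|\,d\sigma$. By Cramer's rule, $r_i(\sigma)^2\in[0,1]$ is a rational function of degree at most $2n$. Unless it is constant, it takes each value at most $2n$ times. The integral is therefore at most $2n$, and

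$$\Pr(\mathcal J_t)\le8n^3\alpha^{-1}5^k\Theta.$$

Summing this and (4.5) over $t$, and using (4.4), completes the proof. □

We now translate Theorem 4.4 into objective values. The next lemma says that vectors of $W$ nearly orthogonal to $v$ have nearly Gaussian coordinates.

LEMMA 4.5. *There is an absolute constant $c_1$ with the following property. Let $h$ be a nonrandom 1-Lipschitz function. With high probability, every $w\in W$ with $\|w\|=\sqrt n$ satisfies*

$$\Big|\frac1n\sum_ih(w_i)-\mathbb Eh(Z)\Big|\le c_1\Big(\varepsilon+\frac{|v^Tw|}{\sqrt n}\Big).$$

*Moreover, with high probability,*

$$\|x-Px\|\le2\varepsilon\sqrt n,\qquad|e^Tx|\le\varepsilon n,\qquad\|Pe\|\le c_1\varepsilon\sqrt n.\tag{4.7}$$

*Proof.* Let

$$\Xi=\sup_{\|a\|=1}\Big|\frac1n\sum_ih((Ga)_i)-\mathbb Eh(Z)\Big|.$$

Symmetrization and the contraction inequality [22] give $\mathbb E\,\Xi\le4\sqrt{(m-1)/n}\le4\varepsilon$. As a function of $G$, $\Xi$ is $n^{-1/2}$-Lipschitz. So $\Xi\le5\varepsilon$ with high probability.

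Also with high probability, the singular values of $G/\sqrt n$ lie in $[1-2\varepsilon,1+2\varepsilon]$, and $\|G^Tv\|\le2\varepsilon\sqrt n$. The basis $[G/\sqrt n,\,v]$ of $W$ then has Gram matrix $I+O(\varepsilon)$.

Write $w=Ga+t\sqrt n\,v$, and let $\zeta=\varepsilon+|v^Tw|/\sqrt n$. Then $t=O(\zeta)$ and $\|a\|=1+O(\zeta)$. Hence $w$ is within $O(\zeta\sqrt n)$ of $G\hat a$ for some unit vector $\hat a$. This proves the first claim.

For (4.7), note that $x+\varepsilon z/\sqrt{1-\varepsilon^2}\in W$. Further, with high probability, $|e^Tx|\le\varepsilon n$, $|e^Tv|\le\varepsilon\sqrt n$, and $\|G^Te\|\le2\varepsilon n$. □

THEOREM 4.6. *There are absolute constants $c_0,c_2>0$ with the following property. For $\sqrt n\le k\le c_0n$, there are two distributions of centered problems with $g=0$ and $\|H\|\le2$ such that, for every ellipsoidal method making at most $k$ calls to the uniform solver, with high probability,*

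(i) *under the first, $H\preceq0$ and the output $s$ satisfies $\psi(s)/\psi^*\le2/\pi+c_2(k/n)^{1/5}$;*

(ii) *under the second, the output $s$ satisfies $\psi(s)/\psi^*\le10/\log(n/k)$.*

*Proof.* Let $\varepsilon=(k/n)^{1/5}$. Both objectives below have Hessians of the form (4.1). By Theorem 4.4 we may assume $|v^TPs|=|v^Ts|\le\varepsilon\sqrt n$. When $Ps\ne0$, put $w=\sqrt n\,Ps/\|Ps\|$.

(i) Take $\psi(s)=-\|Ps\|^2$. By (4.7), $\psi^*\le\psi(x)\le-(1-4\varepsilon^2)n$. If $\|Ps\|\le\sqrt n/2$, the claim holds. Otherwise $|v^Tw|\le2\varepsilon\sqrt n$, and Lemma 4.5 with $h(t)=|t|$ gives

$$\|Ps\|=\frac{s^Tw}{\sqrt n}\le\frac{\|w\|_1}{\sqrt n}\le\big(\sqrt{2/\pi}+3c_1\varepsilon\big)\sqrt n.$$

(ii) Let $\eta=\varepsilon^{3/2}$ and $T=\sqrt{\log(1/\varepsilon)}$, and take

$$\psi(s)=\|s-Ps\|^2-\eta\|Ps\|^2.$$

By (4.7), $\psi^*\le\psi(x)\le-\eta n+8\varepsilon^2n\le-\eta n/2$. If $\|Ps\|\le\sqrt n/T$, then $\psi(s)\ge-\eta n/T^2$, and so $\psi(s)/\psi^*\le2/T^2=10/\log(n/k)$.

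Otherwise $|v^Tw|\le T\varepsilon\sqrt n$ and $|(Ps)_i|\ge|w_i|/T$. Since $|s_i|\le1$, we have $|s_i-(Ps)_i|\ge(|w_i|-T)_+/T$. Lemma 4.5 gives

$$\frac{\|s-Ps\|}{\sqrt n}\ge\frac{\mathbb E(|Z|-T)_+-2c_1T\varepsilon}{T}.$$

As $\varepsilon\to0$, $\mathbb E(|Z|-T)_+=\varepsilon^{1/2+o(1)}$. For small $c_0$, the right side thus exceeds $\varepsilon^{3/4}=\sqrt\eta$. Hence $\psi(s)\ge0$. □

In the last result the origin is a vertex at which the gradient vanishes. It is therefore degenerate in the sense of [11, Definition 2.2].

THEOREM 4.7. *There are an absolute constant $c_0>0$ and, for each large $n$, a distribution of problems (1.1) with $l=0$, $u=e$, $g=0$, and $\|H\|\le3$ such that the following holds. For every ellipsoidal method making at most $c_0n$ calls to the uniform solver, with high probability $\psi^*\le-c_0n$ while the output satisfies $\psi(s)\ge0$.*

*Proof.* Let $\gamma=\frac14\mathbb E(Z-2)_+$ and $\eta=\gamma^2/5$. Let $\varepsilon$ be a constant, small compared with $\eta$, and let $c_0=\varepsilon^5$. Take

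$$\psi(s)=\|s\|^2-(1+2\eta)\|Ps\|^2-(1-\eta)(e^Ts)^2/n.$$

Its Hessian has the form (4.1). By (4.7), the feasible point $(e+x)/2$ has value $-\eta n/4+O(\varepsilon n)\le-c_0n$.

Let $s\ne0$ be the output, and rescale it so that $\|s\|=\sqrt n$. Then $s\ge0$, and $|v^Ts|\le\varepsilon\sqrt n$ by Theorem 4.4. Put

$$a=\|Ps\|/\sqrt n,\qquad t=e^Ts/n,\qquad r=s-Ps-te.$$

Both $a$ and $t$ lie in $[0,1]$. By (4.7), $\|r\|^2/n=1-a^2-t^2+O(\varepsilon)$. Therefore

$$\psi(s)/n=(1-\eta)\|r\|^2/n+\eta(1-3a^2)+O(\varepsilon).$$

This is positive if $a\le1/2$.

If $a>1/2$, let $w=Ps/a$. From $s\ge0$ we get $r_i\ge-aw_i-1$, and so $|r_i|\ge\frac12(-w_i-2)_+$. Lemma 4.5 gives $\|r\|/\sqrt n\ge2\gamma-O(\varepsilon)\ge\gamma$. Hence

$$\psi(s)/n\ge5\eta(1-\eta)-2\eta-O(\varepsilon)>0.\qquad\square$$

## 5. Conclusions.

We have measured what is lost when a nonconvex quadratic program with bounds is replaced by ellipsoidal subproblems. On a centered box, sublinearly many diagonally scaled subproblems attain the worst-case guarantees of semidefinite relaxation. In the concave case, improving the constant $2/\pi$ takes as many subproblems, up to a constant factor, as learning the whole Hessian. In the indefinite case, the logarithmic loss persists up to $n^{1-a}$ subproblems for every fixed $a>0$. At a degenerate vertex, no positive fraction can be guaranteed with fewer than $c_0n$ subproblems.

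The lower bounds concern information. They do not apply to a method that also reads all the entries of $H$. Their proof uses a positive tolerance, however small, and we have not treated tolerance exactly zero.

We also leave two quantitative questions open. One is whether the factor $\sqrt n$ in Theorem 3.3 can be reduced. The other is whether the order $1/\log(n/k)$ in Theorem 4.6 is attained when $k=n^{1-o(1)}$.
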